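# β-likeness of Heterogeneous Generalization by Rotating the Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a table of overlapping generalized records conceal anyone's sensitive value? Gkountouna, Doka, Xue, Cao and Karras argue that their scheme attains β-likeness by decomposing a regular graph into perfect matchings and picking one at random. We give a short proof that uses no matching theory. The scheme has already built a decomposition, and picking one of its members merely rotates the buckets.

For every way of drawing the decomposition, we obtain in a few lines the equiprobability and frequency statements that the original argument establishes. For the built-in decomposition, we prove the full conclusion: on all data and for all β ≥ 0, posterior confidence is at most 1+β times prior confidence. Here the adversary knows the algorithm and has a prior that treats all tuples alike, padding included; tuples of equal sensitive value are dealt to buckets at random; and matching reads only quasi-identifiers. Some restriction on the decomposition is necessary, as another admissible choice discloses a value with certainty on a table of six tuples.

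## 1 Introduction

A published table satisfies *β-likeness* [1] if it multiplies an adversary's confidence in any individual's *sensitive value* (SV) by at most 1+β. Gkountouna et al. [5] pursue this guarantee by *heterogeneous generalization*. They divide the tuples into μ equal buckets and generalize the *quasi-identifiers* (QIs) of each record to cover one tuple per bucket. They then draw μ disjoint perfect matchings, or *assignments*, between tuples and records, and allot SVs by a uniformly chosen one. Their main result [5, Theorem 7] asserts that the outcome satisfies β-likeness.

Its proof has several layers. A lemma on cycles and a rewiring lemma yield Kőnig's decomposition theorem for regular bipartite graphs [5, Lemmas 1–2, Theorem 1]. The decomposition makes a tuple's matches equiprobable over the publisher's coins. A possible-worlds argument, which appeals to several earlier papers, then transfers this equiprobability to the adversary [5, proof of Theorem 3].

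In this paper, we replace these layers by one observation: *the generalization depends on the cyclic order of the buckets, but not on which bucket comes first*. Our results are as follows.

- However the disjoint assignments are drawn, matches are equiprobable and the bound holds on average (Theorem 1). This is the part of the claim that the argument in [5] establishes.
- If the assignments are those the algorithm has already built, the bound holds for every release, both as a frequency among matches and as a posterior probability (Theorem 2). We assume a uniform prior and the conventions (C1)–(C3) of Section 3.
- If the assignments may be drawn arbitrarily, both of these stronger conclusions are false (Theorem 4).

Thus we prove the entire conclusion of [5, Theorem 7], but only after fixing its randomization step. We do not prove it for unrestricted randomization, where it fails. The same setup also gives a greedy proof of the soundness theorem for ℓ-diversity [5, Theorem 2], without Hall's theorem (Theorem 3).

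## 2 Background and Related Work

**Bounding Confidence.** The ℓ-diversity model is due to Machanavajjhala et al. [7], and β-likeness to Cao and Karras [1]. The latter control the frequency of a value in a group through the number of tuples that the group draws from each bucket. Our inequality (1) is the form this count takes in [5, Section 4.1].

**Randomizing Assignments.** Wong et al. [9] proposed choosing uniformly among disjoint assignments, along with a cyclic *ring* generalization of tuples. Xue et al. [11] and Doka et al. [4] developed this approach, and the equiprobability step of Theorem 1 belongs to that line of work. Choromanski et al. [2] study anonymity through b-matchings, and Infeld [6] through the number of perfect matchings. The buckets and their cyclic matching schedule come from [5]. We know of no other proof of the guarantee in [5].

**Knowing the Algorithm.** We compute posteriors as Xiao et al. [10] do, from equally likely possible worlds and a public algorithm. The principle that an output is safe when suitably diverse inputs could have produced it appears there, and Cormode et al. [3] study the protection that symmetry affords. Our independence step is the familiar one-time pad argument [8]. What we add is that the rotation of the buckets serves as the key. Our proofs invoke none of these results.

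## 3 Heterogeneous β-likeness

Let $T$ be a set of $n$ tuples. Tuple $i$ has a QI vector and an SV $s(i)$. Value $v$ occurs $n_v$ times and has frequency $\phi_v=n_v/n$.

**Definition 1 (Threat model).** *The adversary knows all QIs, the counts $n_v$, the algorithm and β. Knowing nothing else, she regards all arrangements of the SVs over $T$ as equally likely.*

Her prior confidence that $s(i)=v$ is therefore $\phi_v$. The algorithm assigns each tuple $i$ a set of *matches* in the published table $\mathcal D'$. Let $\psi_i(v)$ be the fraction of them that carry $v$. Definition 4 of [5] speaks of posterior confidence and measures it by $\psi_i(v)$. We bound both.

**Definition 2 (β-likeness).** *A release satisfies β-likeness if, for all $i$ and $v$,*

$$\psi_i(v)\le(1+\beta)\phi_v\qquad\text{and}\qquad \Pr[s(i)=v\mid\mathcal D']\le(1+\beta)\phi_v .$$

We now describe the scheme of [5]. A posterior depends on details that pseudocode leaves open, so we record these as conventions.

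### 3.1 Bucketization

Algorithm 3 of [5] lists the SVs with equal values adjacent, in an order that depends only on the counts and the bucket size $c$. It cuts the list into $\mu=n/c$ multisets $M_b$ of size $c$, which we index by $b\in\mathbb Z_\mu$. Let $k_v$ be the number of these multisets that contain $v$.

For $\beta=0$, the algorithm takes $c=\gcd_v n_v$, so $ck_v=n_v$. For $\beta>0$, it decreases $c$ from $\max_v n_v$ until $ck_v\le(1+\beta)n_v$ for all $v$, which happens at $c=1$ at the latest. In both cases, division by $n=c\mu$ gives

$$k_v/\mu\le(1+\beta)\phi_v. \tag{1}$$

The tuples are then placed in buckets $B_b$ so that $s$ takes the multiset of values $M_b$ on $B_b$. We call any such pair $(B,s)$, consisting of an ordered partition of $T$ and an arrangement of SVs, a *filling*.

**(C1)** Tuples of equal SV are dealt to their places uniformly at random. This is prescribed in [5, Section 4.5] for β > 0 and left open for β = 0.

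**(C2)** Any dummy tuples that pad the last bucket repeat one of its values, as in [5, Section 4.4]. Since [5, Theorem 7] assumes identical SV distributions before and after publication, we count dummies as members of $T$, and assume that the prior does not tell them from other tuples.

Padding changes no $k_v$ and lowers no $n_v$. Hence (1) holds whether frequencies are taken before or after padding.

Permuting $T$ preserves the prior and the dealing rule, and can take any filling to any other. Hence, to the adversary, *all fillings are equally likely*.

### 3.2 Assignment Extraction

Each tuple $j$ *owns* a published record $j'$, whose QIs generalize those of a set $G_j$, initially $\{j\}$. Algorithm 2 of [5] treats each bucket $B_b$ separately. In round $k=1,\dots,\mu-1$, a routine Match finds a bijection from $B_b$ to $B_{b+k}$, and the image of each $j\in B_b$ joins $G_j$.

**(C3)** Match reads only QIs, as stated in [5, Section 6]. It scans tuples and breaks ties in a fixed order unrelated to SVs or bucket numbers. The published records are listed in sorted order.

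Match is otherwise arbitrary. The bijections of round $k$ combine into a permutation $m_k$ of $T$. With $m_0$ the identity, we have

$$m_k(B_b)=B_{b+k},\qquad G_j=\{m_k(j):k\in\mathbb Z_\mu\}. \tag{2}$$

The matches of $i$ are the records $j'$ with $i\in G_j$. Their owners are the tuples $m_k^{-1}(i)$, *one in each bucket*. Every bucket meets its successors in cyclic order, so by (C3), *renumbering the buckets cyclically changes no $m_k$*.

An *assignment* is a permutation $p$ of $T$ with $p(j)\in G_j$ for all $j$. Two assignments are *disjoint* if they differ at every $j$. The last step of the scheme takes a set of μ pairwise disjoint assignments, picks a member $p$ uniformly, and publishes the value

$$s'(j)=s(p(j))$$

in record $j'$. We call $j'$ the *true match* of $p(j)$.

In [5], that set is drawn afresh from the graph, which is why the decomposition theorem is needed. By (2), however, $\{m_0,\dots,m_{\mu-1}\}$ is already such a set.

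**Definition 3 (Rotation rule).** *Pick $t\in\mathbb Z_\mu$ uniformly, independently of the filling, and use $p=m_t$.*

### 3.3 Example

Take the QI vectors $x=(4,-4)$, $y=(4,2)$, $z=(3,4)$ and their negatives $\bar x,\bar y,\bar z$. Give $x,\bar x$ the SV 0, give $y,\bar y$ the SV 1, and give $z,\bar z$ the SV 2. For every β ≥ 0, we get $c=2$ and the buckets $B_0=\{x,\bar x\}$, $B_1=\{y,\bar y\}$, $B_2=\{z,\bar z\}$.

Both attributes range over $[-4,4]$, so the information loss used in [5] is proportional to the width plus the height of a bounding box. Table 1 lists these costs. The rows for the barred owners follow by negation. In each round, the two owners in a bucket strictly prefer different partners, so minimum-cost and greedy matchers agree.

*Table 1: The cheaper partner in each round, against the alternative.*

| Owner $j$ | Round 1 | Round 2 | $G_j$ | Box of $j'$ |
|---|---|---|---|---|
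| $x$ | $y$: 6, against $\bar y$: 10 | $z$: 9, against $\bar z$: 13 | $\{x,y,z\}$ | $[3,4]\times[-4,4]$ |
| $y$ | $z$: 3, against $\bar z$: 13 | $x$: 9, against $\bar x$: 10 | $\{x,y,z\}$ | $[3,4]\times[-4,4]$ |
| $z$ | $\bar x$: 7, against $x$: 9 | $y$: 10, against $\bar y$: 13 | $\{\bar x,y,z\}$ | $[-4,4]\times[2,4]$ |

The matches of $x$ are $x',y',\bar z'$. Under the rotation rule, they carry $t$, $t+1$ and $t+2$ modulo 3, so each value appears once.

### 3.4 Proof of Equiprobability

We first record what holds for every randomization routine, including that of [5]. In this statement, the data and buckets are fixed, and probability refers to the choice of $p$.

**Theorem 1.** *However the set of μ disjoint assignments is drawn, each match of a tuple is its true match with probability $1/\mu$. Value $v$ has frequency at most $(1+\beta)\phi_v$ among the original SVs of each $G_j$, and among those of the owners of each tuple's matches. Moreover, $\mathbb E[\psi_i(v)]\le(1+\beta)\phi_v$.*

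*Proof.* The μ disjoint assignments send $j$ to μ different members of $G_j$, hence to each member once. So $p(j)$ is uniform on $G_j$. The set $G_j$ has one tuple per bucket, as does the set of owners of a tuple's matches. Each thus contains at most $k_v$ tuples of value $v$, and (1) applies. It follows that every record carries $v$ with probability at most $(1+\beta)\phi_v$. Averaging over the matches of $i$ gives the last claim. □

### 3.5 Proof of β-likeness

**Theorem 2.** *Under (C1)–(C3) and the rotation rule, for all data and all β ≥ 0, every release satisfies β-likeness against the adversary of Definition 1.*

*Proof.* Put $B'_b=B_{b-t}$ and $W=(B',s')$, where $s'=s\circ m_t$. By (2), $m_t$ maps $B'_b$ onto $B_b$, so $s'$ takes the multiset of values $M_b$ on $B'_b$. Thus $W$ is again a filling. The matches of $i$ have one owner in each $B'_b$, so at most $k_v$ of them carry $v$. By (1),

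$$\psi_i(v)\le(1+\beta)\phi_v .$$

Since $B'$ is a cyclic renumbering of $B$, the filling $W$ determines every $m_k$, and hence $\mathcal D'$. For fixed $t$, it also determines $B_b=B'_{b+t}$ and $s=s'\circ m_t^{-1}$. Therefore, for each $t$, the map $(B,s)\mapsto W$ permutes the finite set of fillings. As $(B,s)$ is uniform, $W$ is uniform whatever $t$ is. In other words, $t$ is independent of $W$.

Now $s(i)=s'(m_t^{-1}(i))$, so

$$\Pr[s(i)=v\mid W]=\frac{\bigl|\{k\in\mathbb Z_\mu: s'(m_k^{-1}(i))=v\}\bigr|}{\mu}=\psi_i(v)\le(1+\beta)\phi_v .$$

Averaging over the fillings $W$ that produce $\mathcal D'$ completes the proof. □

The proof allows the adversary to see all of $W$, including the owner of every record. For such an adversary, the two quantities in Definition 2 are equal. Its first paragraph uses neither the prior nor (C1) nor (C3). The frequency bound therefore survives even if dummies are recognizable, although we do not claim the posterior bound in that case.

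## 4 Heterogeneous ℓ-diversity

The baseline scheme [5, Algorithm 1] uses ℓ buckets of size $c=n/\ell$, where no SV occurs more than $c$ times. Each bucket receives all tuples of one of the ℓ most frequent SVs, its *dominating* value. The other tuples fill the remaining places. Extraction proceeds as in Section 3.2, except that no SV may enter a set $G_j$ twice. Theorem 2 of [5] shows by Hall's theorem that this is always possible. A greedy choice suffices.

**Theorem 3.** *Whatever the earlier rounds have chosen, a bucket $A$ can be matched bijectively to any other bucket $B$ that it has not met, without repeating an SV in any $G_j$, $j\in A$.*

*Proof.* Let the dominating value of $B$ occur $d$ times. Give owners in $A$ to the other $c-d$ tuples of $B$, one at a time. The SV of such a tuple occurs at most $d$ times in $T$. The sets $G_j$, $j\in A$, are pairwise disjoint, so at most $d$ owners already hold that SV. Fewer than $c-d$ owners have been used in this round, so an admissible owner remains. Finally, give the $d$ dominating tuples to the $d$ unused owners. Their value occurs in no other bucket, so it causes no conflict. □

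Each $G_j$ thus has ℓ distinct SVs, and $p(j)$ is uniform on $G_j$ as in Theorem 1. If no SV is split between buckets, conflicts never arise and every $k_v$ equals 1. With the rotation rule, a uniform prior and (C3), the proof of Theorem 2 then bounds the posterior by $1/\ell$. If some SV is split, Match consults SVs to avoid conflicts, and we make no claim about the posterior.

## 5 Resistance to Attacks

Theorem 1 conditions on the input, whereas the adversary conditions on the output. The proof in [5] passes from one to the other using only that the assignments are disjoint and randomly drawn. The example of Section 3.3, which has no dummies, shows that this does not suffice.

Let $p_0$ exchange $y$ and $z$ and fix the other tuples. Table 2 extends it to three disjoint assignments, so it is an admissible outcome of the randomization described in [5].

*Table 2: Three disjoint assignments.*

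| | $x'$ | $y'$ | $z'$ | $\bar x'$ | $\bar y'$ | $\bar z'$ |
|---|---|---|---|---|---|---|
| $p_0$ | $x$ | $z$ | $y$ | $\bar x$ | $\bar y$ | $\bar z$ |
| $p_1$ | $y$ | $x$ | $z$ | $\bar z$ | $\bar x$ | $\bar y$ |
| $p_2$ | $z$ | $y$ | $\bar x$ | $\bar y$ | $\bar z$ | $x$ |
| SV under $p_0$ | 0 | 2 | 1 | 0 | 1 | 2 |

**Theorem 4.** *Suppose that a randomization routine selects $p_0$ with positive probability on the example. The resulting release has $\psi_x(2)=2/3$ and $\Pr[s(x)=0\mid\mathcal D']=1$, although every prior is $1/3$. It violates the frequency bound for β < 1 and the posterior bound for β < 2.*

*Proof.* The matches $x',y',\bar z'$ of $x$ carry 0, 2, 2, which gives the first claim.

Each published box contains exactly three of the six points, so the adversary can read off the set that it generalizes. In every possible world, each bucket holds a single SV, so each such set contains all three values. Comparing $\{x,y,z\}$ with $\{\bar x,y,z\}$, she concludes that $s(x)=s(\bar x)$.

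A tuple's SV always appears on one of its matches. Those of $x$ carry only 0 and 2, while those of $\bar x$, namely $\bar x',\bar y',z'$, carry only 0 and 1. Hence $s(x)=s(\bar x)=0$. □

In particular, the theorem applies if the set of disjoint assignments is drawn uniformly from all such sets. The same table, with ℓ = 3, shows that the posterior claim of [5, Theorem 3] also needs a restriction on the randomization. These statements concern the algorithms as described; we have not examined their implementation.

## 6 Conclusions

Under a uniform prior and conventions (C1)–(C3), heterogeneous generalization with the rotation rule attains β-likeness for two reasons. A tuple has one match per bucket, and the release is independent of the rotation. The proof needs no decomposition theorem. The rule alters no generalized QI, so it incurs the same generalization loss as the original scheme, and it replaces the second extraction of assignments by a single random number.

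## References

[1] Jianneng Cao and Panagiotis Karras. Publishing microdata with a robust privacy guarantee. *PVLDB*, 5(11):1388–1399, 2012.

[2] Krzysztof Choromanski, Tony Jebara, and Kui Tang. Adaptive anonymity via b-matching. In *NIPS*, pages 3192–3200, 2013.

[3] Graham Cormode, Ninghui Li, Tiancheng Li, and Divesh Srivastava. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *PVLDB*, 3(1):1045–1056, 2010.

[4] Katerina Doka, Mingqiang Xue, Dimitrios Tsoumakos, and Panagiotis Karras. k-anonymization by freeform generalization. In *ASIACCS*, pages 519–530, 2015.

[5] Olga Gkountouna, Katerina Doka, Mingqiang Xue, Jianneng Cao, and Panagiotis Karras. One-off disclosure control by heterogeneous generalization. In *31st USENIX Security Symposium*, 2022.

[6] Ewa J. Infeld. k-anonymity by partitions maximizes perfect matchings. arXiv:2606.10133, 2026.

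[7] Ashwin Machanavajjhala, Daniel Kifer, Johannes Gehrke, and Muthuramakrishnan Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. *ACM TKDD*, 1(1):3, 2007.

[8] Claude E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4):656–715, 1949.

[9] Wai Kit Wong, Nikos Mamoulis, and David W. Cheung. Non-homogeneous generalization in privacy preserving data publishing. In *SIGMOD*, pages 747–758, 2010.

[10] Xiaokui Xiao, Yufei Tao, and Nick Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM TODS*, 35(2):1–48, 2010.

[11] Mingqiang Xue, Panagiotis Karras, Chedy Raïssi, Jaideep Vaidya, and Kian-Lee Tan. Anonymizing set-valued data by nonreciprocal recoding. In *KDD*, 2012.
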